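\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathtt{X}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\row}{\mathit{row}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\car}{\mathit{carry}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\ad}{\mathit{ad}}
\newcommand{\err}{\mathit{err}}
\newcommand{\cell}{\mathit{cell}}

\title{The Exact Complexity of Behavioral QLTL,\\ With and Without Temporal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavioral QLTL, introduced by De Giacomo and Perelli, interprets the existential quantifiers of quantified LTL by functions that cannot read the future. Their main theorem places satisfiability for the prefix $\exists Y_1\forall X_1\cdots\exists Y_n\forall X_n$ in $(n+1)$-EXPTIME and states that this is optimal. We show that the problem is $n$-EXPSPACE-complete. For $n\geq2$, hardness holds even for \emph{order-free} matrices: Boolean combinations of eventualities of propositional formulas, whose truth is invariant under every permutation of time. More generally, we determine the complexity of every fixed pattern of quantifier blocks, for both arbitrary and order-free matrices. With unrestricted prefixes, order-free satisfiability is TOWER-complete already with a constant number of temporal operators, whereas under the classic semantics it is in EXPSPACE.
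\end{abstract}

\section{Introduction}

A plan must choose each action from what has been observed so far. The quantifiers of Quantified Linear-Time Temporal Logic (QLTL) do not respect this constraint, since their witnesses may inspect entire traces. De Giacomo and Perelli~\cite{DP21} therefore proposed \emph{Behavioral QLTL}, in which Skolem functions are causal. The prefixes $\exists\forall$, $\forall\exists$ and $\forall\exists\forall$ then describe planning with no, full and partial observation. Longer prefixes describe teams of increasingly informed agents, as in distributed synthesis~\cite{PR90,KV01,FS05}.

Their main result~\cite[Theorem 7]{DP21} states that satisfiability of sentences $\exists Y_1\forall X_1\cdots\exists Y_n\forall X_n\,\psi$ is $(n+1)$-EXPTIME-complete. Two questions arise. Is this the exact cost of each prefix? And how much of the cost is due to the temporal goal $\psi$, rather than to the quantifiers?

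For the second question we consider \emph{order-free} goals, which are Boolean combinations of formulas $\F\beta$ with $\beta$ propositional. Such a goal only sees which valuations occur. It cannot say that one event precedes another, or even what holds initially. Under the classic semantics, QLTL with these goals is a monadic logic without order, and it is decidable in exponential space for all prefixes.

We answer both questions for every fixed pattern of quantifier blocks. Satisfiability is complete for the following classes.

\begin{center}
\begin{tabular}{lll}
\toprule
Blocks & Arbitrary matrix & Order-free matrix\\
\midrule
$\exists$ & PSPACE & NP\\
$\forall$ & PSPACE & coNP\\
$\exists\forall$ & EXPSPACE & NEXPTIME\\
$\forall\exists$ & 2-EXPTIME & PSPACE\\
$\forall\exists\forall$ & 2-EXPTIME & EXPSPACE\\
\midrule
$(\forall\exists)^k$, $k\geq2$ & $(k+1)$-EXPTIME & $k$-EXPTIME\\
$(\forall\exists)^k\forall$, $k\geq2$ & $(k+1)$-EXPTIME & $(k+1)$-EXPTIME\\
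$\exists(\forall\exists)^k$, $k\geq1$ & $(k+1)$-EXPSPACE & $k$-EXPSPACE\\
$\exists(\forall\exists)^k\forall$, $k\geq1$ & $(k+1)$-EXPSPACE & $(k+1)$-EXPSPACE\\
\bottomrule
\end{tabular}
\end{center}

For arbitrary matrices, the first five rows are classical~\cite{SC85,SVW87,PR89,Ros92,KV00}, and the next two agree with the bounds stated in the introduction of~\cite{DP21}. Our contribution to the table is the last two rows and the order-free column, apart from its two easy first entries.

The last row, with $k=n-1$, shows that the class in~\cite[Theorem 7]{DP21} is $n$-EXPSPACE-complete. This lowers the upper bound given there, and the hardness stated there cannot hold unless $n$-EXPSPACE equals $(n+1)$-EXPTIME. The introduction of~\cite{DP21} instead lets $n$ count the pairs $\forall\exists$. With that reading, an additional leading existential block raises the complexity to $(n+1)$-EXPSPACE.

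Our main finding is the order-free column. If a prefix has at least two existential blocks, then removing all temporal order from the goal saves one exponential when the prefix ends in $\exists$, and saves nothing when it ends in $\forall$. With unrestricted prefixes, a constant number of unnested eventualities already gives a TOWER-complete problem. Thus the behavioral semantics, which lowers the complexity of long prefixes for arbitrary goals, raises it non-elementarily for order-free ones. The reason is that causality lets the quantifiers reconstruct order: an agent can prove that one event did not come after another by repeating, at the second, a bit that the environment chose at the first.

The same constructions settle validity of formulas with free variables, for prefixes with at least two existential blocks. They also show that order-free $\exists\forall\exists$ formulas define all $\omega$-regular languages.

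\section{Behavioral QLTL}

\paragraph{Linear-Time Temporal Logic}
A \emph{trace} over a finite set $V$ of variables is an element of $(2^V)^\omega$, and a \emph{language} is a set of traces. LTL formulas are built with $\neg,\wedge,\vee,\X,\U$ and have the usual semantics. We put $\F\psi=\top\U\psi$ and $\G\psi=\neg\F\neg\psi$, and identify a formula with the language it defines. The \emph{depth} of a formula is its nesting depth of temporal operators.

The letters $\alpha,\beta,\gamma,\iota$ denote propositional formulas. A vector $\bar x$ of variables is read as a binary number, so that $\bar x=i$ is a propositional formula.

\begin{definition}[Order-free formula]
An LTL formula is \emph{order-free} if it is a Boolean combination of formulas $\F\beta$ with $\beta$ propositional.
\end{definition}

\paragraph{Behavioral Skolem functions}
A \emph{prefix} $\wp$ is a sequence of quantifiers over distinct variables. For an existential variable $y$, let $\mathsf{Dep}(y)$ be the set of universal variables to its left. A map between traces is \emph{causal} if its output at instant $t$ is determined by its input at instants $0,\ldots,t$.

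\begin{definition}[Behavioral semantics~\cite{DP21}]
Let $V$ be a set of free variables, disjoint from those of $\wp$. A \emph{behavioral Skolem function} $\theta$ gives, for each existential $y$, a causal map $\theta_y$ from traces over $V\cup\mathsf{Dep}(y)$ to traces over $\{y\}$. An \emph{outcome} of $\theta$ on a trace $\pi$ over $V$ extends $\pi$ by arbitrary values of the universal variables and the resulting values of the existential ones.

For a language $L$, we write $\pi\models\wp L$ if there is a $\theta$ all of whose outcomes on $\pi$ belong to $L$. Such a $\theta$ is a \emph{witness} on $\pi$.\footnote{In~\cite[Definition 3]{DP21} the equality of outputs is printed without a bound on time. As in the text and proofs of that paper, we read it up to the current instant.}
\end{definition}

A formula of Behavioral QLTL has the form $\wp\psi$, where the \emph{matrix} $\psi$ is in LTL. It is order-free if its matrix is. We write $\equiv$ for having the same models. A \emph{sentence} has no free variables, so it is satisfiable exactly when it is true. Our satisfiability results concern sentences. Free variables can be put in a leading existential block~\cite[Theorem 3]{DP21}.

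We often use the following observation. The map $\theta_y$ can recompute the past and present values of every variable that is free, or is quantified in the block of $y$ or to its left.

\paragraph{Types and complexity classes}
The maximal blocks of a nonempty prefix form a word $\exists^e(\forall\exists)^k\forall^u$ for unique $e,u\in\{0,1\}$ and $k\geq0$. We call $(e,k,u)$ its \emph{type}. The sizes of the blocks are part of the input. A type is \emph{long} if it has at least two existential blocks, that is, $e+k\geq2$.

Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. The classes $h$-EXPTIME and $h$-EXPSPACE allow resources $\exp_h(\mathrm{poly}(n))$, and hardness refers to polynomial-time reductions. TOWER allows time $\exp_{p(n)}(1)$ with $p$ elementary, and hardness refers to elementary reductions~\cite{Sch16}.

\section{Behavioral QLTL Satisfiability}

We begin with the upper bounds, which rest on four standard facts.
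\begin{enumerate}
\item[(A1)] An LTL formula $\psi$ translates into a nondeterministic B\"uchi automaton (NBA) with $2^{O(|\psi|)}$ states~\cite{VW94}.
\item[(A2)] An NBA with $n$ states translates into a deterministic parity automaton (DPW) with $2^{O(n\log n)}$ states and $O(n)$ priorities, in time polynomial in this state bound and the alphabet size~\cite{Pit07}.
\item[(A3)] Parity games with finitely many priorities are positionally determined, also on infinite graphs. With $n$ vertices and $c$ priorities they can be solved in time $n^{O(c)}$~\cite{Zie98}.
\item[(A4)] Universality of NBAs is in PSPACE~\cite{SVW87}.
\end{enumerate}

The \emph{size} of an automaton is its number of states plus its number of letters. The following construction is a word-automaton form of the simulation step~\cite{MS95} used in~\cite{KV01,FS05,DP21}.

Let $\mathcal D$ be a DPW of size $s$ over the variables $V\cup X\cup Y$, with states $Q$, initial state $q_0$ and transition function $\delta$. A \emph{table} is a map $f:Q\times2^X\to2^Y$. We regard it as a valuation of a set $T$ of $|Q|\,2^{|X|}\,|Y|$ fresh variables. A trace $(\sigma_t,f_t)_{t\geq0}$ over $V\cup T$ is \emph{good} if, for all $x_0x_1\cdots\in(2^X)^\omega$, the run
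\[
q_{t+1}=\delta\bigl(q_t,\ \sigma_t\cup x_t\cup f_t(q_t,x_t)\bigr)
\]
is accepting. An NBA $\mathcal B$ with $\mathrm{poly}(s)$ states recognizes the traces that are not good, by guessing a rejecting run. Determinizing and complementing it gives a DPW $\mathcal D'$ for the good traces, of size $2^{\mathrm{poly}(s)}$ and with $\mathrm{poly}(s)$ priorities.

\begin{lemma}\label{lem:elim}
For every prefix $\wp$ over a subset of $V$, we have $\wp\,\forall X\exists Y\,\mathcal D\equiv\wp\,\exists T\,\mathcal D'$.
\end{lemma}

\begin{proof}
Fix a trace of the free variables. Given a witness for the right side, the block $Y$ can recompute $\sigma_t$, $f_t$ and $q_t$, and play $f_t(q_t,x_t)$. This gives a witness for the left side.

Conversely, take a witness for the left side and fix its components for $\wp$. Let $A$ be the set of universal variables of $\wp$. Consider the parity game with positions $(w,q)\in(2^A)^*\times Q$ and the priorities of $\mathcal D$. The opponent picks $a\in2^A$ and $x\in2^X$. The word $wa$ determines the current letter $\sigma$ over $V$. The player answers with $y\in2^Y$, and the game moves to $(wa,\delta(q,\sigma\cup x\cup y))$.

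The components for $Y$ win this game from $(\varepsilon,q_0)$. By (A3) there is a winning strategy of the form $(wa,q,x)\mapsto y$. It assigns a table to each $wa$, and so defines causal maps for $T$ under which every outcome is good.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix a type $(e,k,u)$ with $k\geq1$. Let $h=k+1$ for arbitrary matrices, and $h=k+u$ for matrices of depth at most one.
\begin{enumerate}
\item Satisfiability is in $h$-EXPTIME if $e=0$, and in $h$-EXPSPACE if $e=1$.
\item Validity of formulas with free variables is in $(h+e)$-EXPSPACE.
\end{enumerate}
For unrestricted prefixes, satisfiability is in TOWER and every formula defines an $\omega$-regular language.
\end{theorem}

\begin{proof}
No existential variable depends on a trailing block $\forall Z$. We may thus delete this block and replace the matrix $\psi$ by the language of traces all of whose $Z$-extensions satisfy $\psi$. To recognize it, project $Z$ away from an NBA for $\neg\psi$, determinize and complement. The resulting DPW has doubly exponential size and exponentially many priorities.

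If $u=0$ and $\psi$ has depth at most one, exponential size and two priorities suffice. The automaton counts the first two instants and records, for each Boolean constituent $\beta$, $\X\beta$ or $\beta\U\gamma$ of $\psi$, whether it is true, false or pending. Its run stabilizes. A state is accepting if $\psi$ holds when pending constituents are read as false.

Now apply Lemma~\ref{lem:elim} $k-1$ times, each time merging $\exists T$ with the preceding existential block. In time $\exp_h(\mathrm{poly})$ we obtain an equivalent
\[
\exists Y_0\,\forall X\,\exists Y\,\mathcal D,
\]
where $Y_0$ is empty if $e=0$, and $\mathcal D$ has size $s\leq\exp_h(\mathrm{poly})$ and at most $\exp_{h-1}(\mathrm{poly})$ priorities.

\emph{Satisfiability.} If $e=0$, it remains to solve a parity game on $\mathcal D$, and (A3) applies. If $e=1$, the sentence is true iff a good trace exists, that is, iff $\mathcal B$ is not universal. Spell each letter $(\sigma,f)$ as a bit string of fixed length $\mathrm{poly}(s)$. To read it, $\mathcal B$ only needs to remember its state, its position in the string, $\sigma$, the guessed $x$ and one entry of $f$. This gives an NBA with $\mathrm{poly}(s)$ states over two letters, and (A4) applies.

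\emph{Validity.} If $e=1$, apply Lemma~\ref{lem:elim} once more, project away $Y_0\cup T$, and test the resulting NBA of size $\exp_{h+1}(\mathrm{poly})$ for universality. If $e=0$, a trace $\pi$ is not a model iff the opponent wins the parity game it induces on $\mathbb N\times Q$. By (A3), this holds iff some sequence of maps $Q\to2^X$ makes all runs consistent with it reject. The existence of $\pi$ with such a sequence is again non-universality of an NBA with $\mathrm{poly}(s)$ states, encoded as above.

The construction is uniform in the prefix and costs one exponential per pair, which gives the TOWER bound. Eliminating all pairs leaves a projection of an $\omega$-regular language.
\end{proof}

\section{Order-Free Behavioral QLTL}

We now show that behavioral quantifiers let an order-free matrix compare instants, first by their order and then by their exact distance.

\subsection{Order from causality}

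For propositional $\beta,\gamma$ and fresh variables $r,s$, consider the order-free formula
\[
\mathsf{Echo}(\beta,\gamma)=\bigvee_{v\in\{0,1\}}\bigl(\F(\gamma\wedge r=v)\wedge\G(\neg\beta\to s=v)\bigr).
\]
Under the classic semantics, $\forall r\exists s\,\mathsf{Echo}(\beta,\gamma)$ just says $\F\gamma$. Under the behavioral semantics it says $\beta\U\gamma$, because $s$ can only copy a value of $r$ that has already been played.

\begin{lemma}\label{lem:echo}
Let $\varphi=\wp\,\forall X\exists Y\forall Z\,\chi$, with $Z$ possibly empty. Suppose $\chi$ is a Boolean combination of formulas $\beta\U\gamma$, with $\beta,\gamma$ propositional and free of $Z$, and of arbitrary further \emph{side formulas}. By adding variables to $X$ and $Y$, one obtains in polynomial time an equivalent formula whose matrix is a Boolean combination of the side formulas and of formulas $\F\alpha$. Each occurrence of $\beta\U\gamma$ contributes at most five of the latter.
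\end{lemma}

\begin{proof}
Push negations inward and use
\[
\neg(\beta\U\gamma)\equiv\G\neg\gamma\vee\bigl(\neg\gamma\U(\neg\beta\wedge\neg\gamma)\bigr)
\]
to make all the untils occur positively. Replace each occurrence of $\beta\U\gamma$ by $\mathsf{Echo}(\beta,\gamma)$, with its own $r$ added to $X$ and its own $s$ added to $Y$. Call the result $\varphi'$, and fix a trace of the free variables.

Take a witness for $\varphi$. Let $s$ be false until $\gamma$ first holds. From that instant on, let $s$ keep the value that $r$ has at that instant. This is behavioral, since $\gamma$ does not mention $Z$. If $\beta\U\gamma$ holds on an outcome, then $\beta$ does not fail before the first $\gamma$, so $\mathsf{Echo}(\beta,\gamma)$ holds. By positivity we have a witness for $\varphi'$.

Conversely, take a witness for $\varphi'$, and let the block $Y$ simulate each pair $r,s$ internally. Let $t_0$ be the first instant at which $\beta$ fails. The simulated $r$ is false up to and including $t_0$, and has the value $\neg s(t_0)$ afterwards. If $\beta$ never fails, $r$ is always false. Each value of $r$ depends only on strictly earlier values of variables outside $Z$, so the simulation is well defined and causal. The existential variables of $\wp$ do not depend on $r$ and are unaffected.

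Every resulting trace is an outcome of the witness for $\varphi'$. Suppose $\mathsf{Echo}(\beta,\gamma)$ holds on it with value $v$. If $\beta$ never fails, then $\F\gamma$ gives $\beta\U\gamma$. Otherwise $v=s(t_0)$. Since $r\neq v$ after $t_0$, the formula $\gamma$ holds at some instant $t\leq t_0$, which again gives $\beta\U\gamma$. By positivity the trace satisfies $\chi$.
\end{proof}

Let $t_\beta$ denote the first instant at which $\beta$ holds, or $\infty$ if there is none. We shall use Lemma~\ref{lem:echo} for two kinds of until:
\[
\beta@\gamma=\neg\gamma\U(\gamma\wedge\beta),
\qquad
(\beta\prec\gamma)=\neg\gamma\U(\beta\wedge\neg\gamma).
\]
The first says that $t_\gamma$ is finite and $\beta$ holds at $t_\gamma$. The second says $t_\beta<t_\gamma$.

Our reductions append quantifiers whose only task is to check the trace produced by the earlier ones.

\begin{definition}[Replacement]
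Let $\psi$ be an LTL formula over $V$ and $\wp'$ a prefix of fresh variables. The formula $\wp'\psi'$ \emph{replaces} $\psi$ if
\[
\wp(\psi\wedge\kappa)\equiv\wp\wp'(\psi'\wedge\kappa)
\]
for every prefix $\wp$ over a subset of $V$ and every LTL formula $\kappa$ over $V$.
\end{definition}

\begin{lemma}\label{lem:replace}
The formula $\wp'\psi'$ replaces $\psi$ provided that:
\begin{enumerate}
\item[(R1)] a single behavioral Skolem function is a witness for $\wp'\psi'$ on all models of $\psi$;
\item[(R2)] every model of $\wp'\psi'$ satisfies $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compose a witness for $\wp(\psi\wedge\kappa)$ with the function of (R1). The result is behavioral, since the existential variables of $\wp'$ can recompute the trace over $V$. It is a witness for $\wp\wp'(\psi'\wedge\kappa)$.

Conversely, take a witness for the latter and fix the traces of the free variables and of the universal variables of $\wp$. This determines a trace $\pi$ over $V$, which satisfies $\kappa$. With these arguments frozen, the remaining components form a witness for $\wp'\psi'$ on $\pi$. By (R2), $\pi$ satisfies $\psi$. Hence the components for $\wp$ form a witness for $\wp(\psi\wedge\kappa)$.
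\end{proof}

\subsection{Delay specifications}

\begin{definition}[Delay specification]
A \emph{delay specification} $\Lambda$ consists of propositional formulas $\iota,\alpha$ and a list of \emph{links} $(\beta_i,\gamma_i)$, $1\leq i\leq m$, each marked short or long. For $N\geq1$ it denotes
\[
\Lambda[N]=\iota\wedge\G\alpha\wedge\bigwedge_{i=1}^m\G(\beta_i\to\X^{d_i}\gamma_i),
\]
where the \emph{length} $d_i$ is $1$ for a short link and $N$ for a long one.
\end{definition}

The number $N$ is not part of $\Lambda$. We write $\ominus\beta$ for the value of $\beta$ one instant ago and $\ominus_N\beta$ for its value $N$ instants ago. Both are false if that instant does not exist. They stand for fresh variables, constrained as follows.
\begin{itemize}
\item For $p=\ominus\beta$, add $\neg p$ to $\iota$ and add the short links $(\beta,p)$ and $(\neg\beta,\neg p)$.
\item Introduce a variable $o$ with the short link $(\neg o,\neg o)$ and the long link $(\neg{\ominus}\top,\ \neg o\wedge{\ominus}o)$. Then $o$ holds exactly at the instants $t<N$.
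\item For $p=\ominus_N\beta$, add $o\to\neg p$ to $\alpha$ and add the long links $(\beta,p)$ and $(\neg\beta,\neg p)$.
\end{itemize}

A \emph{definition} is a conjunct $p\leftrightarrow\beta$ of $\alpha$, where $p$ is fresh and $\beta$ mentions $p$ and later defined variables only under $\ominus$ or $\ominus_N$. A list of definitions determines all its fresh variables uniquely and causally from the others. For instance, given the definition $w\leftrightarrow a\vee\ominus w$, the formula $a^*=a\wedge\neg{\ominus}w$ holds exactly at $t_a$.

Put $g(N)=N2^N$. The \emph{counter triggered by $a$} consists of the following definitions, where $\oplus$ is exclusive or:
\begin{align*}
\row&\leftrightarrow a^*\vee\ominus_N\row,
&\bit&\leftrightarrow\ominus_N(\bit\oplus\car),\\
\car&\leftrightarrow\row\vee\ominus(\bit\wedge\car),
&\tick&\leftrightarrow\row\wedge\ominus(\bit\wedge\car).
\end{align*}
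These variables are false before $t_a$. From then on, $\row$ cuts time into rows of length $N$, and each row holds the binary increment of the previous one, modulo $2^N$. So, for $0\leq i<N$, the value of $\bit$ at $t_a+jN+i$ is digit $i$ of $j$, where digit $0$ is the least significant. The variable $\tick$ signals overflow. It holds exactly at the instants $t_a+\ell g(N)$ with $\ell\geq1$.

One more pair $\forall\exists$ now shortens the delay exponentially. The idea of letting a better informed player count goes back to Peterson and Reif~\cite{PR79}. The version below also reduces the number of links.

\begin{lemma}\label{lem:compress}
From a delay specification $\Lambda$ with $m$ links one can compute in polynomial time a specification $\Lambda'$ and blocks $X,Y$ such that $\forall X\exists Y\,\Lambda'[N]$ replaces $\Lambda[g(N)]$ for all $N\geq1$. The specification $\Lambda'$ has $O(\log(m+2))$ links and only $O((m+1)\log(m+2))$ more symbols than $\Lambda$.
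\end{lemma}

\begin{proof}
Let $X$ be a vector $\bar x$ large enough to name $0,\ldots,m$. Let $\mathsf{Mon}$ be the specification consisting of the definitions
\[
a\leftrightarrow\bigvee_{i=1}^m(\bar x=i\wedge\beta_i),
\qquad
y_l\leftrightarrow(a^*\wedge x_l)\vee\ominus y_l\quad\text{for each bit }x_l,
\]
the counter triggered by $a$, and
\[
\err\leftrightarrow
\bigvee_{i\text{ short}}(\bar y=i\wedge\ominus a^*\wedge\neg\gamma_i)
\ \vee\bigvee_{i\text{ long}}(\bar y=i\wedge\tick^*\wedge\neg\gamma_i).
\]
Let $Y$ contain all variables determined by $\mathsf{Mon}$. We claim:
\begin{quote}
$(*)$ A trace violates a link of $\Lambda[g(N)]$ iff, for some values of $\bar x$, its unique extension satisfying $\mathsf{Mon}[N]$ satisfies $\F\,\err$.
\end{quote}
Indeed, if $a$ never holds, neither does $\err$. Otherwise $\bar y$ stores the index $i$ named at $t_a$, and $\beta_i$ holds at $t_a$. Then $\err$ occurs iff $\gamma_i$ fails at $t_a+d_i$, where $d_i\in\{1,g(N)\}$ is the length of that link. Conversely, a violation of link $i$ starting at $t$ is detected by setting $\bar x=i$ at $t$ and $\bar x=0$ elsewhere.

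Obtain $\Lambda'$ from $\mathsf{Mon}$ by adding the initial condition $\iota$ and the invariant $\alpha\wedge\neg\err$. Since $\mathsf{Mon}$ determines $Y$ uniquely and causally, $(*)$ gives (R1) and (R2). There are two links per bit of $\bar y$ and a constant number of others. Each $\beta_i$ and $\gamma_i$ is copied once, which gives the size bound.
\end{proof}

\subsection{Order-free tests of distance}

It remains to check links without $\X$. The environment points to two instants that allegedly violate a link. The last existential block may then object that they are at the wrong distance.

\begin{lemma}\label{lem:base}
Let $\Lambda$ have $m$ links, let $n\geq1$, and put $P=2^n$ and $M=g(P)$. In time polynomial in $|\Lambda|$ and $n$ one can compute:
\begin{enumerate}
\item[(a)] an order-free $\forall\exists$ formula with $O(m+1)$ temporal operators that replaces $\Lambda[1]$;
\item[(b)] an order-free $\exists\forall\exists$ formula that replaces $\Lambda[P]$;
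\item[(c)] an order-free $\exists\forall\exists\forall$ formula that replaces $\Lambda[M]$;
\item[(d)] an $\exists\forall\exists$ formula of depth two, with temporal operators $\F$ and $\G$ only, that replaces $\Lambda[M]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N\in\{1,P,M\}$ be the delay in question.

\emph{The clock.} The leading block $\exists C$ holds a clock, which is absent in case (a). In the other cases it contains an $n$-bit \emph{address}, defined by
\[
\ad_l\leftrightarrow\ominus\Bigl(\ad_l\oplus\bigwedge_{l'<l}\ad_{l'}\Bigr).
\]
These definitions use only links of length $1$ and force $\ad=t\bmod P$ at instant $t$. In cases (c) and (d), the clock also contains the counter with rows of length $P$ triggered by $\top$, which uses links of lengths $1$ and $P$.

From now on, $\iota$, $\alpha$ and the links $(\beta_i,\gamma_i)$ refer to the conjunction of $\Lambda[N]$ and the clock. The lengths $d_i$ lie in $\{1,P,M\}$. Put $\tau_1=\top$, $\tau_P=(\ad=0)$ and $\tau_M=\tick$. With a correct clock, $\tau_d$ holds at a positive instant $t$ iff $d$ divides $t$.

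The \emph{window} of $t$ is the interval $[t,t+P)$. It contains each address once. Two windows \emph{agree} if they carry the same value of $\bit$ at every address. With a correct clock,
\begin{equation}\label{eq:window}
\text{if }P\mid t'-t,\text{ then the windows of $t$ and $t'$ agree iff }M\mid t'-t.
\end{equation}
To see this, write $t=jP+i$ with $0\leq i<P$. The window shows digits $i,\ldots,P-1$ of $j$ and digits $0,\ldots,i-1$ of $j+1$. For fixed $i$, these data determine $j\bmod2^P$ and are determined by it.

\emph{The objections.} The next blocks are $\forall a,b$ and $\exists Y$, where $Y$ contains variables $c_d,c'_d$ for each length $d$, variables $\hat a,\hat b$, and an $n$-bit vector $\bar y$. For $p\in\{a,b\}$ and any variable $q$, define
\begin{align*}
\mathsf{Same}(p,q)&=\bigwedge_l(\ad_l@p\leftrightarrow\ad_l@q),\\
\mathsf{Two}_d&=(a\prec c_d)\wedge(c_d\prec c'_d)\wedge\neg(b\prec c'_d)\wedge\tau_d@c_d\wedge\tau_d@c'_d,\\
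\mathsf{Far}_d&=\neg(a\prec b)\vee\mathsf{Two}_d,\\
\mathsf{Wide}_p&=(p\prec\hat p)\wedge\mathsf{Same}(p,\hat p)\wedge\F(p\wedge\hat p),\\
\mathsf{D}(\bar z)&=\neg\bigvee_{v\in\{0,1\}}\ \bigwedge_{p\in\{a,b\}}\F(p\wedge\ad=\bar z\wedge\bit=v).
\end{align*}
The vector $\bar y$ \emph{announces} the address whose bits are the truth values of the formulas $\F y_l$ at instant $0$. We need to evaluate $\mathsf D$ at this address. In case (c) we use a trailing block $\forall\bar z$ and put
\begin{equation}\label{eq:announce}
\mathsf{Diff}=\Bigl(\bigwedge_l\bigl((\F y_l\wedge\G z_l)\vee(\neg\F y_l\wedge\G\neg z_l)\bigr)\Bigr)\to\mathsf D(\bar z).
\end{equation}
The premise holds for exactly one trace of $\bar z$, the one constantly equal to the announced address. In case (d) we put
\[
\mathsf{Diff}=\G\Bigl(\bigl(\textstyle\bigvee_l y_l\bigr)\to\G(\neg a\wedge\neg b)\Bigr)\wedge\mathsf D(\F y_1,\ldots,\F y_n).
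\]
If the first conjunct holds, then the formulas $\F y_l$ spell the announced address at every instant where $a$ or $b$ holds. Finally, let
\begin{align*}
O_1&=\mathsf{Far}_1,\\
O_P&=\mathsf{Far}_P\vee\neg\mathsf{Same}(a,b),\\
O_M&=\mathsf{Far}_M\vee\neg\mathsf{Same}(a,b)\vee\mathsf{Wide}_a\vee\mathsf{Wide}_b\vee\mathsf{Diff},\\
\chi&=\iota@\top\wedge\G\alpha\wedge\bigwedge_i\Bigl(\bigl(\beta_i@a\wedge(\neg\gamma_i)@b\bigr)\to O_{d_i}\Bigr).
\end{align*}
We verify the conditions of Lemma~\ref{lem:replace} for the matrix $\chi$.

\emph{Condition (R1).} Run the clock correctly. Raise $c_d$ and $c'_d$ at the first and second multiples of $d$ greater than $t_a$. Keep $\hat p$ true from $t_p+P$ on. In cases (c) and (d), if $t_a<t_b<\infty$ and their windows disagree, write the least address of disagreement on $\bar y$ at instant $t_b+P$. All other values are false. These choices are causal.

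Take a model of $\Lambda[N]$ and an outcome on which the premise for a link of length $d$ holds. The link itself holds, so $t_a$ and $t_b$ are finite and $t_b\neq t_a+d$. We show that $O_d$ holds.
\begin{itemize}
\item If $t_b\leq t_a$ or $t_b\geq t_a+2d$, then $\mathsf{Far}_d$ holds. This settles $d=1$. In all remaining cases $d\nmid t_b-t_a$.
\item If $P\nmid t_b-t_a$, then $\mathsf{Same}(a,b)$ fails. This settles $d=P$.
\item If $d=M$ and some $p\in\{a,b\}$ holds outside the window of $t_p$, then $\mathsf{Wide}_p$ holds.
\item Otherwise the windows disagree by~\eqref{eq:window}, and an address $J$ of disagreement is announced. As $a$ and $b$ are confined to their windows, $\mathsf D(J)$ holds, and both are false from $t_b+P$ on. Hence $\mathsf{Diff}$ holds in either version.
\end{itemize}

\emph{Condition (R2).} Take a witness on a trace $\pi$. The values of $C$ do not depend on $a$, $b$ or $\bar z$. They extend $\pi$ to a single trace, which satisfies $\iota\wedge\G\alpha$. Suppose this trace violates a link. Choose a violated link of least length $d$, and let the violation start at $t$. All shorter links hold, so the clock variables occurring in $O_d$ are correct.

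Make $a$ true exactly on the window of $t$, and $b$ exactly on the window of $t+d$. The premise for the chosen link holds, but every objection in $O_d$ fails:
\begin{itemize}
\item $\mathsf{Far}_d$ fails because $(t,t+d]$ contains only one multiple of $d$.
\item $\mathsf{Same}(a,b)$ holds if $d\in\{P,M\}$.
\item $\mathsf{Wide}_p$ would require $t_{\hat p}\geq t_p+P$ and an occurrence of $p$ no earlier than $t_{\hat p}$.
\item For $d=M$ the windows agree, so $\mathsf D(J)$ fails for every address $J$. Thus $\mathsf{Diff}$ fails in case (d). In case (c) it fails when $\bar z$ is constantly the announced address, a choice that affects no existential variable.
\end{itemize}
Some outcome therefore falsifies $\chi$, a contradiction. So $\pi$ satisfies $\Lambda[N]$.

To conclude, apply Lemma~\ref{lem:echo} to all occurrences of $@$ and $\prec$. None of them mentions $\bar z$ or lies under a temporal operator. That lemma allows any outer prefix and any side formula $\kappa$, so it preserves replacement. The resulting matrices have the stated forms. In case (a), each link contributes a constant number of temporal operators.
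\end{proof}

\section{Order-Free Behavioral QLTL Satisfiability}

\subsection{Long types}

We use one-tape Turing machines that halt on every branch. A step of an alternating machine is selected by two bits, the first chosen universally and the second existentially. By~\cite{CKS81}, for $h\geq1$, alternating space $\exp_{h-1}(\mathrm{poly})$ equals $h$-EXPTIME, and alternating exponential time equals EXPSPACE.

\begin{lemma}\label{lem:machine}
Fix an alternating machine. From an input $w$ one can compute in polynomial time a delay specification $\Lambda_w$ with the following property. If the machine uses at most $S\geq|w|$ cells on $w$ and $N\geq S+2$, then it accepts $w$ iff $\forall x\exists Y\,\Lambda_w[N]$ is true. For a deterministic machine the same holds without $x$.
\end{lemma}

\begin{proof}
The definition $\row\leftrightarrow\neg{\ominus}\top\vee\ominus_N\row$ cuts time into rows of length $N$. A vector $\cell$ encodes either a delimiter $\#$ or a tape symbol, possibly with a control state. A two-bit vector $\mathit{ch}$ is defined to equal $(x,y)$ when $\row$ holds, and to keep its previous value otherwise. All variables except $x$ belong to $Y$.

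The invariant requires the following.
\begin{itemize}
\item Every row starts with $\#$, and the rejecting state never occurs.
\item The first row, recognized by $\neg{\ominus_N}\top$, continues with the initial configuration padded with blanks. Its first $|w|+2$ instants are recognized by iterating $\ominus$ on $\top$.
\item If the previous instant lies after the first row and is not the start of a row, then
\[
\ominus\cell=\Delta({\ominus}{\ominus}{\ominus_N}\cell,\ {\ominus}{\ominus_N}\cell,\ {\ominus_N}\cell,\ {\ominus}\mathit{ch}).
\]
Here $\Delta$ is the local update rule of the machine, and it leaves halting configurations unchanged.
\end{itemize}
Each row after the first must thus be the successor configuration selected by $(x,y)$ at its start. An accepting strategy of the machine gives a witness. Conversely, a witness gives an accepting strategy once $x$ is fixed to false at all other instants. For a deterministic machine we omit $x$, $y$ and $\mathit{ch}$.
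\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix a long type $(e,k,u)$. Let $h=k+1$ for arbitrary matrices, and $h=k+u$ for order-free matrices or for all matrices of depth at most one. Satisfiability is $h$-EXPTIME-complete if $e=0$ and $h$-EXPSPACE-complete if $e=1$.

The lower bound for arbitrary matrices holds under either of two restrictions: the matrix has depth at most two and uses only $\F$ and $\G$, or each block has one variable.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}.

For the lower bounds, start from Lemma~\ref{lem:machine}, with a deterministic machine if $e=1$ and an alternating one if $e=0$. Apply Lemma~\ref{lem:compress} $j=e+k-2$ times. Then apply Lemma~\ref{lem:base} with a parameter $n$: part (c) if $u=1$, part (b) if $u=0$ and we want an order-free matrix, and part (d) otherwise. The block $\exists C$ merges with the preceding existential block. The resulting sentence has $j+2=e+k$ existential blocks and type $(e,k,u)$. It is computed in time polynomial in $|w|$ and $n$.

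This sentence is equivalent to the one in Lemma~\ref{lem:machine}, with $N=g^j(P)$ in case (b) and $N=g^j(M)$ in cases (c) and (d). We have $h=k$ in case (b) and $h=k+1$ in the others. Since $g(N)\geq2^N$, in all cases
\begin{equation}\label{eq:width}
N\geq\exp_{h+e-1}(n).
\end{equation}
Take $n$ to be a sufficiently large polynomial in $|w|$. For $e=1$ we can then simulate any deterministic machine with space $\exp_h(\mathrm{poly})$. For $e=0$ we can simulate any alternating machine with space $\exp_{h-1}(\mathrm{poly})$. This proves hardness, including under the first restriction.

For the second restriction, take a sentence with variables $v_1,\ldots,v_q$ in prefix order. Replace each block by one \emph{carrier} variable, and let $c$ be an existential carrier. Put $K=2q+3$ and $\sigma=c\wedge\X c$. The formula
\[
\sigma\wedge\G\Bigl(\sigma\to\X^K\sigma\wedge\bigwedge_{i=1}^{q+1}\X^{2i}\neg c\Bigr)
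\]
makes $\sigma$ hold exactly at the multiples of $K$, and leaves the offsets $3,5,\ldots,2q+1$ unconstrained. Store the value of $v_i$ at instant $t$ on the carrier of its block at instant $tK+2i+1$. Conjoin the displayed formula with the translation of the matrix that sends $v_i$ to $\X^{2i+1}$ of its carrier, $\X$ to $\X^K$, and $\psi_1\U\psi_2$ to $(\sigma\to\psi_1')\U(\sigma\wedge\psi_2')$.

When an existential $v_i$ is due at $tK+2i+1$, the stored universal values it has seen are exactly those of $\mathsf{Dep}(v_i)$ at instants $0,\ldots,t$. Witnesses therefore translate in both directions, with unused universal bits fixed to false in the backward direction.
\end{proof}

For long types, the theorem covers every fragment given by a positive depth bound and a subset of $\{\X,\F,\U\}$ containing $\F$ or $\U$. It also gives the following sharp form of~\cite[Theorem 7]{DP21}. The case $n=1$ is~\cite[Corollary 1]{DP21}.

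\begin{corollary}
For fixed $n\geq1$, satisfiability of sentences $\exists Y_1\forall X_1\cdots\exists Y_n\forall X_n\,\psi$ is $n$-EXPSPACE-complete. For $n\geq2$ it remains so when $\psi$ is order-free.
\end{corollary}

\subsection{Unrestricted prefixes}

When the prefix may grow, the number of temporal operators need not grow with it.

\begin{theorem}
There is a constant $c$ such that satisfiability of order-free sentences with at most $c$ occurrences of temporal operators, and unrestricted prefix, is TOWER-complete. Under the classic QLTL semantics, where quantifiers range over whole traces, satisfiability of all order-free sentences is in EXPSPACE.
\end{theorem}

\begin{proof}
Membership in TOWER is in Theorem~\ref{thm:upper}. By the logarithmic bound in Lemma~\ref{lem:compress}, there is a constant $m_0$ such that each application strictly reduces a number of links above $m_0$, and keeps a number at most $m_0$ within that bound.

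Take a deterministic machine for a TOWER problem and an input $w$. Choose $j$, elementary in $|w|$, such that $j$ exceeds the number of links of $\Lambda_w$ and $N=g^j(1)\geq\exp_j(1)$ is large enough for Lemma~\ref{lem:machine}. After $j$ applications of Lemma~\ref{lem:compress}, the sentence $\exists Y\Lambda_w[N]$ has become an equivalent sentence $\wp\Lambda[1]$ with at most $m_0$ links. Lemma~\ref{lem:base}(a) turns it into an order-free sentence with $O(m_0+1)$ temporal operators. The reduction takes elementary time.

For the classic semantics we use the standard counting argument of monadic logic. We claim that the truth of an order-free formula with $q$ quantified variables depends only on the number of occurrences of each letter, truncated at $2^q$. This is clear for $q=0$. A quantifier splits the occurrences of each letter into two parts. Every set of at least $2^q$ elements, finite or infinite, admits the same splits up to truncation at $2^{q-1}$. This proves the claim by induction. It also gives an algorithm that enumerates splits of truncated count vectors, with recursion depth $q$ and exponential space per level.
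\end{proof}

\subsection{The remaining types}

With a single existential block, there is no second block to check its moves. The complexities then follow a different pattern.

\begin{theorem}
Satisfiability of order-free sentences with block patterns $\exists$, $\forall$, $\exists\forall$, $\forall\exists$ and $\forall\exists\forall$ is complete for NP, coNP, NEXPTIME, PSPACE and EXPSPACE, respectively.
\end{theorem}

\begin{proof}
Let the matrix $\psi$ be built from $\F\beta_1,\ldots,\F\beta_m$, with $m\geq1$. If it is satisfiable, it has a model with at most $m$ distinct letters. Together with the trivial reductions from propositional logic, this settles $\exists$ and, by negation, $\forall$.

\emph{Upper bounds.} Let $Z$ be the trailing universal block. The \emph{profile} of a word over the other variables gives the number of occurrences of each letter, truncated at $m$. A trace has a $Z$-extension falsifying $\psi$ iff there is a set $I\subseteq\{1,\ldots,m\}$ such that:
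\begin{itemize}
\item $\psi$ is false when exactly the $\F\beta_i$ with $i\in I$ are true;
\item every occurring letter has an extension satisfying no $\beta_i$ with $i\notin I$;
\item some set of at most $m$ positions has such extensions which together satisfy all $\beta_i$ with $i\in I$.
\end{itemize}
This can be tested from the profile in exponential time. Call a profile \emph{accepting} if no such $I$ exists. For $\exists\forall$, it suffices to guess an accepting profile with some entry equal to $m$.

For $\forall X\exists Y\forall Z$, the profile of the play grows and eventually stabilizes. A profile is winning iff every valuation of $X$ has an answer that either leads to a strictly larger winning profile, or leaves the profile unchanged and accepting. Sufficiency is immediate. If some valuation has no such answer, the environment wins by repeating it until the profile changes, if it ever does. This recursion has exponential depth and uses exponential space per level. For $\forall\exists$, the same recursion on the set of those $\beta_i$ seen so far uses polynomial space, as in~\cite{AL04}.

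\emph{Lower bounds.} Consider a game with $H=2^n$ rounds. In round $i$, Adam picks a bit $p_i$ and then Eve picks a bit $q_i$, producing the \emph{record} $(i,p_i,q_i)$. Eve wins if no $\ell$-tuple of records is \emph{forbidden}, where $\ell$ is a constant.

With $H$ in unary and forbidden triples listed explicitly, this game encodes quantified 3-CNF and is PSPACE-hard. With $n$ in unary and forbidden tuples given by a circuit, it is EXPSPACE-hard for a suitable $\ell$. Indeed, the first rounds can supply the choices of an alternating exponential-time machine, and in the remaining rounds Eve writes its computation table in binary. Correctness and acceptance are conjunctions of tests on boundedly many bits, and failed tests are recognizable in polynomial time. Starting from a nondeterministic machine gives NEXPTIME-hardness when Adam's bits are ignored.

Write $\mathit{rec}=(\bar x,p,q)$, where $\bar x$ holds a round number, and put
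\[
\mathsf{Good}=\bigwedge_{(\rho_1,\ldots,\rho_\ell)\text{ forbidden}}\neg\bigwedge_{l=1}^{\ell}\F(\mathit{rec}=\rho_l).
\]
A trailing universal block expresses such a conjunction in polynomial size. It has variables for the tuple and for the gates of the circuit. The matrix says that if each of them is constant, $\G z\vee\G\neg z$, and they always describe an accepting evaluation, then the corresponding conjunct holds. This is order-free.

For $\exists\forall$, drop $p$, quantify $\bar x,q$ existentially, and express $\mathsf{Good}\wedge\bigwedge_{J<H}\F(\bar x=J)$ in this way. A winning play gives a model by repeating its last record forever. A model gives a winning play by selecting one occurring record for each $J$.

For the other two patterns, use the blocks $\forall\bar x,p,r\ \exists q,s$ and the condition $\mathsf{Good}\vee\bigvee_{J<H}\mathsf{Foul}(J)$, where
\begin{align*}
\mathsf{Foul}(J)={}&\bigl(\F(\bar x=J\wedge p)\wedge\F(\bar x=J\wedge\neg p)\bigr)\\
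&\vee\bigvee_{v\in\{0,1\}}\bigl(\F(\bar x=J+1\wedge r=v)\wedge\G(\bar x=J\to s=v)\bigr)
\end{align*}
and $\bar x=H$ is read as false.

Suppose Eve wins the game. As long as round numbers first appear in the order $0,1,2,\ldots$, and each keeps the same value of $p$, she follows her strategy and repeats her answers to repeated rounds. If this lasts forever, the records are contained in those of a winning play, so $\mathsf{Good}$ holds. Otherwise consider the first deviation. If $J$ reappears with another value of $p$, then $\mathsf{Foul}(J)$ holds. If $J+1$ appears before $J$, she keeps $s$ equal to the current value of $r$ forever, and again $\mathsf{Foul}(J)$ holds.

Suppose Adam wins, and fix any behavioral Skolem function. At each instant $t<H$, the environment plays $\bar x=t$ and chooses $p$ by Adam's strategy, with $r(t)=\neg s(t-1)$ for $t>0$. Afterwards it repeats its last move. Then $\mathsf{Good}$ fails. Every $\mathsf{Foul}(J)$ fails as well, since each round has one value of $p$, and $r\neq s(J)$ whenever $\bar x=J+1$.

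For explicit games the condition has polynomial size, so $\forall\exists$ is PSPACE-hard. For games given by circuits, Eve announces $J$ on a new vector $\bar y$ at the first deviation. We evaluate $\mathsf{Foul}$ at the announced value as in~\eqref{eq:announce}. The trailing universal variables used for this are disjoint from those used for $\mathsf{Good}$, so their quantifiers distribute over the disjunction. Both arguments above still apply, and $\forall\exists\forall$ is EXPSPACE-hard.
\end{proof}

\subsection{Formulas with free variables}

A witness is chosen after the trace of the free variables. Hence $\exists y(\G x\leftrightarrow y)$ is valid, although $\forall x\exists y(\G x\leftrightarrow y)$ is false. So the validity half of~\cite[Theorem 3]{DP21}, which identifies validity with truth of the universal closure, does not hold. Validity needs its own classification.

\begin{theorem}
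Fix a long type $(e,k,u)$. Validity of formulas with free variables is $(k+1+e)$-EXPSPACE-complete for arbitrary matrices and $(k+u+e)$-EXPSPACE-complete for order-free matrices.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}. Let $h$ and $N$ be as in the proof of Theorem~\ref{thm:main}, and take a deterministic machine with space $\exp_{h+e}(\mathrm{poly})$. By~\eqref{eq:width}, for a large enough polynomial $n$, the machine rejects $w$ iff $\neg\Lambda_w[g(N)]$ is valid.

Leave the variables of $\Lambda_w$ free, and form $\mathsf{Mon}$ as in Lemma~\ref{lem:compress}. By $(*)$,
\[
\neg\Lambda_w[g(N)]\equiv\exists\bar x\,\exists Y\,(\mathsf{Mon}[N]\wedge\kappa),
\qquad
\kappa=\F\bigl((\neg{\ominus}\top\wedge\neg\iota)\vee\neg\alpha\vee\err\bigr).
\]
Here $\ominus\top$ is a variable of $\mathsf{Mon}$, so $\kappa$ is order-free. If $e=0$, prepend an unused universal variable. Now apply to $\mathsf{Mon}[N]$ the replacements from the proof of Theorem~\ref{thm:main}. They preserve all models and yield a formula of the required type and form. Since deterministic space classes are closed under complement, validity is $(h+e)$-EXPSPACE-hard.
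\end{proof}

\begin{corollary}
Order-free $\exists\forall\exists$ formulas define exactly the $\omega$-regular languages.
\end{corollary}

\begin{proof}
One inclusion is in Theorem~\ref{thm:upper}. Conversely, the language of an NBA is defined by $\exists Y_0(\Lambda[1]\wedge\G\F\beta)$, where $Y_0$ encodes a run, the links check its transitions, and $\beta$ describes the accepting states. Lemma~\ref{lem:base}(a) gives an equivalent formula $\exists Y_0\forall X\exists Y(\chi\wedge\G\F\beta)$ with $\chi$ order-free.

Add a fresh $p$ to $X$ and a fresh $q$ to $Y$, and substitute $\F p\to((p\prec q)\wedge\beta@q)$ for $\G\F\beta$. If $\beta$ holds infinitely often, $q$ can mark its first occurrence after $t_p$. If not, the environment raises $p$ after the last occurrence, which it can do because $Y_0$ does not depend on $p$. So the substitution preserves models. Lemma~\ref{lem:echo} removes the two untils.
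\end{proof}

\section{Related Work in Formal Methods}

Peterson and Reif~\cite{PR79}, later with Azhar~\cite{PRA01}, showed that each level of hierarchical information costs an exponential. They also studied blindfold games, where space classes take the place of time classes. Chatterjee and Doyen~\cite{CD14} obtain a similar drop in three-player games whose first player is blind. The space bounds in Theorem~\ref{thm:upper} are an instance of this phenomenon, and their proof adapts the automata method of~\cite{PR90,KV01,FS05}. Counters that measure longer counters, and the comparison of windows in~\eqref{eq:window}, follow the yardstick technique of~\cite{Sto74,SVW87}. These lower bounds use a transition relation, concatenation or temporal operators to relate successive instants. Lemmas~\ref{lem:echo} and~\ref{lem:base} obtain that relation from causality instead.

Berthon et al.~\cite{BMMRV21} give tight time bounds for hierarchical Strategy Logic with imperfect information, in terms of simulation depth. Their inputs include a game structure and unrestricted temporal goals. Bellier et al.~\cite{BBDM23} give a different, compositional behavioral semantics for quantified LTL, whose behavioral fragment is 2-EXPTIME-complete.

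Demri and Schnoebelen~\cite{DS02} classify LTL by operators, depth and number of variables, and our encoding by carriers follows their idea of spreading variables over time. Alur and La Torre~\cite{AL04} study games on graphs with Boolean combinations of eventualities as goals. The closest results for unnested eventualities under quantifiers are those of Mascle and Zimmermann~\cite{MZ20} and Mittal~\cite{Mit26} on depth-one HyperLTL. There, quantifiers range over the traces of a model, and counting is obtained from inclusions between sets of positions on different traces.

\section{Conclusion}

We determined the complexity of Behavioral QLTL satisfiability for every fixed block pattern, with arbitrary and with order-free matrices. The class in the main theorem of De Giacomo and Perelli is $n$-EXPSPACE-complete, and for $n\geq2$ it is just as hard when the goal cannot see the order of time. For long prefixes, therefore, restricting goals to unnested eventualities saves at most one exponential.

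Our classification by depth covers only long types, and we have not classified the intermediate fragments for $\exists\forall$, $\forall\exists$ and $\forall\exists\forall$. We also leave open the least number of eventualities for which satisfiability is non-elementary.

\end{document}
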